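# Memory Limits of Structure-aware Proximal Iterations for Nonconvex Regularized Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

NORT is a proximal average solver with adaptive momentum for nonconvex regularized tensor completion. On a tensor of fixed order $M$ and side $n$, it stores factors with $n^{M-1}$ rows. We study how far this cost can be reduced when each step may have an inverse-polynomial error, the proximal steps have bounded rank, and all modes are regularized.

Up to logarithms and a term linear in the number of observations, the optimal memory is $n^{e(M)}$, where

$$e(M)=1\ \ (3\le M\le 6),\qquad e(M)=2\ \ (7\le M\le 9),\qquad e(M)=\Big(1-\tfrac1{\sqrt2}\Big)M+O(\sqrt M).$$

The lower bounds hold for deterministic implementations that access a smooth, possibly nonconvex loss through NORT's own first-order queries, with the capped-$\ell_1$, SCAD or MCP penalty. The upper bounds hold for every penalty that NORT allows, and preserve its $O(1/T)$ rate on the square loss. The superlinear cost is caused by momentum: without it, nearly linear memory suffices at every order.

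## 1. Introduction

Low-rank tensors are often learned by penalizing the singular values of their unfoldings (Tomioka et al., 2010). Yao, Kwok and Han (2019) used nonconvex penalties for this purpose and proposed the solver NORT. Their main contribution is a "sparse plus low-rank" format for its iterates. For an $n\times n\times n$ tensor with $m$ observations and proximal steps of rank $k$, the format reduces space from $O(n^3)$ to $O(m+kn^2)$. The journal version (Yao et al., 2022) extends it to order $M$, with space $O(m+kn^{M-1})$. We know of no smaller bound for this iteration.

For sparse data, $n^{M-1}$ can far exceed the size of the input. It is therefore natural to ask how much of this term is necessary.

In this paper, we answer the question by studying what the iteration forgets. Each step averages several operators, and each operator makes one mode low-rank. A part of the iterate that has met few of these operators is expensive to store, but averaging keeps shrinking it. Momentum works against this shrinkage, and can overcome it once the part has met more than a fraction $1/\sqrt2$ of the modes. The remaining modes can then hold a dense tensor.

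We allow an error $\epsilon$ per step and obtain three results.

1. **Lower bounds.** Consider deterministic implementations with oracle access to a smooth loss, the capped-$\ell_1$, SCAD or MCP penalty, and all modes regularized. For $M\ge7$ and polynomially small $\epsilon$, they need memory $\Omega(n^{\lfloor(1-1/\sqrt2)M\rfloor})$, even when $k=2$. For exponentially small $\epsilon$, the published $n^{M-1}$ is optimal at every order.
2. **Upper bounds.** We give an implementation that attains the optimal exponent for all $M\le9$, and comes within $O(\sqrt M)$ of it in general.
3. **Third-order tensors.** The space falls to $O(km+k^2n\log(1/\epsilon))$. In the model of the lower bounds, the logarithm is necessary.

The lower bounds concern the cost of carrying out NORT's iteration. They do not apply to other algorithms for the same objective.

**Notation.** Tensors lie in $(\mathbb R^n)^{\otimes M}$ with $M\ge3$ fixed. Shorter modes can be padded with zeros. The mode-$d$ unfolding is $X_{\langle d\rangle}$, and $(\cdot)^{\langle d\rangle}$ folds it back. We write $\|\cdot\|$ for the Frobenius norm of a tensor and the spectral norm of a matrix or operator. The observed positions form a set $\Omega$ of size $m$, and $P_\Omega$ sets all other entries to zero. We put $[D]=\{1,\dots,D\}$ and $\ell=\log(1/\epsilon)$. Constants may depend on $M$, and $\tilde O$ hides powers of $\ell$.

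## 2. Related Works

### 2.1 The NORT Algorithm

Let $2\le D\le M$. NORT addresses

$$\min_X\ f(X)+\frac1D\sum_{d=1}^D\lambda_d\,\phi(X_{\langle d\rangle}),\qquad \phi(\cdot)=\sum_i\kappa(\sigma_i(\cdot)).$$

The penalty $\kappa$ is concave, nondecreasing and $L$-Lipschitz, with $\kappa(0)=0$. The loss $f$ is bounded below, depends only on $P_\Omega X$, and has a $\rho$-Lipschitz gradient. The main example is the square loss $\frac12\|P_\Omega(X-O)\|^2$.

Fix $\tau>\rho$. The proximal step of $\lambda_d\phi/\tau$ replaces each singular value $\sigma_i$ by a minimizer $y_i$ of $\frac12(y-\sigma_i)^2+\frac{\lambda_d}\tau\kappa(y)$ over $y\ge0$ (Lu et al., 2016). Since $y_i\le\sigma_i$, the step multiplies mode $d$ by

$$S_d=U\,\mathrm{Diag}(y_i/\sigma_i)\,U^\top,\qquad 0\preceq S_d\preceq I,$$

where $U$ holds the left singular vectors with $y_i>0$. We call any symmetric operator on one mode with spectrum in $[0,1]$ a *shrinker*. Shrinkers on different modes commute. The proximal average step is

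$$\mathrm{PA}(Z)=\frac1D\sum_{d=1}^D\big[\mathrm{prox}_{\lambda_d\phi/\tau}(Z_{\langle d\rangle})\big]^{\langle d\rangle}=\frac1D\sum_{d=1}^DS_dZ.\tag{1}$$

Following Yu et al. (2015), the associated objective is $F_\tau=f+\bar g$, where

$$\bar e(Z)=\frac1D\sum_d\min_Y\Big\{\lambda_d\phi(Y_{\langle d\rangle})+\frac\tau2\|Y-Z\|^2\Big\},\qquad \bar g(X)=\sup_Z\Big\{\bar e(Z)-\frac\tau2\|X-Z\|^2\Big\}.$$

Both envelope operations preserve Lipschitz constants. Thus $\bar g$ is $G$-Lipschitz with $G=L\sqrt n\max_d\lambda_d$. Also $\bar g\ge0=\bar g(0)$.

NORT starts from $X_0=X_1=0$, with $\gamma_1,p\in(0,1)$. Iteration $t$ forms $\bar X_t=X_t+\gamma_t(X_t-X_{t-1})$ and applies the test of Li et al. (2017). If $F_\tau(\bar X_t)\le F_\tau(X_t)$, it sets $\theta_t=\gamma_t$ and $\gamma_{t+1}=\min(\gamma_t/p,1)$. Otherwise it sets $\theta_t=0$ and $\gamma_{t+1}=p\gamma_t$. Then

$$V_t=X_t+\theta_t(X_t-X_{t-1}),\qquad Z_t=V_t-\tfrac1\tau\nabla f(V_t),\qquad X_{t+1}=\mathrm{PA}(Z_t).\tag{2}$$

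### 2.2 Compact Formats and Memory Bounds

The "sparse plus low-rank" idea comes from matrix completion (Mazumder et al., 2010). Bader and Kolda (2007) developed arithmetic for sparse and factored tensors. For *latent* nuclear norms, Guo et al. (2017) and Nimishakavi et al. (2018) already avoid long dense factors. In the latter work, each component is a sparse tensor multiplied along one mode. NORT composes multiplications along all regularized modes, so its factors do not stay sparse.

Marsden et al. (2022) proved memory lower bounds for general first-order convex optimization. Our question is narrower, since the iteration is prescribed. We use the resisting oracle method of Nemirovski and Yudin (1983).

Our stability analysis uses two standard tools: quadratic Lyapunov functions for momentum methods (Lessard et al., 2016) and invariant polytopes for switched systems (Guglielmi and Protasov, 2013).

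## 3. Compact Structure-aware Proximal Iterations

### 3.1 Accurate Implementations

**Definition 1.** Fix $k\le n$ and $0<\epsilon\le1/n$. An *$\epsilon$-accurate implementation* of NORT is a deterministic procedure that keeps a state between iterations. It knows $t$ and all problem data except $f$ for free, and it satisfies the following conditions.

1. The state before iteration $t$ determines $X_t$ and $X_{t-1}$.
2. In iteration $t$, it receives $f(X_t)$, $f(\bar X_t)$, $\theta_t$ and $\nabla f(V_t)$, computed from its own iterates. It has no other access to $f$.
3. It ensures $\|X_{t+1}-\mathrm{PA}(Z_t)\|\le\epsilon$ as long as the run is *admissible*. This means that, for all $s\le t$, we have $\|Z_s\|\le1/\epsilon$ and the proximal steps at $Z_s$ have rank at most $k$.

Its *memory* is the largest number of bits in its state over admissible runs.

We count time as Yao et al. (2019) do. A proximal step is charged $O(k)$ power-method products, here with $Z_{\langle d\rangle}Z_{\langle d\rangle}^\top$, and $O(nk^2)$ further operations. Evaluating $P_\Omega V_t$ is counted, and evaluating the momentum test is not.

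### 3.2 What the Iteration Forgets

For $K\subseteq[D]$, keep only the shrinkers of the modes in $K$:

$$Y_{t+1}=A_t\hat Y_t,\qquad A_t=\frac1D\sum_{d\in K}S_{t,d},\qquad \hat Y_t=Y_t+\theta_t(Y_t-Y_{t-1}).\tag{3}$$

A hat will always denote this extrapolation. Call $K$ *stable* if there are $C$ and $\mu<1$, independent of $n$, such that

$$\|Y_t\|\le C\mu^t(\|Y_0\|+\|Y_1\|)$$

for all shrinkers and all $\theta_t\in[0,1]$. Let $j_D$ be the smallest size of an unstable set. Taking all shrinkers equal to $I$ shows that $j_D\le D$.

**Proposition 3.1.** The set $K$ is stable if (i) $|K|\le 2D/3$, or (ii) $|K|\le D/\sqrt2-40\sqrt D$.

The constant $1/\sqrt2$ cannot be improved. Let $q=|K|/D$ and $\theta_t=1$. Three steps with $A_t=qI,\,qI,\,0$ act on the pair (current, previous) as

$$(0,y)\mapsto(-qy,0)\mapsto(-2q^2y,-qy)\mapsto(0,-2q^2y).\tag{4}$$

### 3.3 Keeping a Compact Format

We divide time into epochs and write $X_t=N_t+\sum_{J\subseteq[D]}Y_t^J$. The part $N_t$ comes from the gradients of the current epoch. The part $Y_t^J$ comes from the state at the start of the epoch, and has since met shrinkers on exactly the modes in $J$.

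**Algorithm 1** (one epoch, of $\lceil C\ell\rceil$ iterations for a large constant $C$).

1. Put the two current iterates into $Y^\emptyset$, and set all other parts to zero.
2. In each iteration, compute the shrinkers $S_{t,d}$ of $Z_t$ and set
$$N_{t+1}=\frac1D\sum_{d=1}^DS_{t,d}\Big(\hat N_t-\tfrac1\tau\nabla f(V_t)\Big),\qquad Y_{t+1}^J=\frac1D\sum_{d\in J}S_{t,d}\big(\hat Y_t^J+\hat Y_t^{J\setminus\{d\}}\big).\tag{5}$$
3. In each of the last two iterations, delete the parts $Y_{t+1}^J$ with $|J|<j_D$.

The deleted parts are small by stability. Each surviving $Y^J$ is low-rank in at least $j_D$ modes at once. The algorithm may also use any lower bound on $j_D$ from Proposition 3.1, and the next theorem then holds with that value.

**Theorem 3.2.** Algorithm 1 is $\epsilon$-accurate. Its space and its time per iteration are

$$\big(m+n^{\max(1,\,M-j_D)}\big)\,(k\ell)^{O(1)}.$$

For $M=3$, it can be run in $O(km+k^2n\ell)$ space and $O(k^2\ell(m+kn\ell))$ time per iteration. These bounds count real numbers and arithmetic operations. Between iterations, $O(\ell)$ bits per number suffice.

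**Remark 3.1.** Without momentum, (3) contracts by $|K|/D$ in each step. The theorem then holds with $D$ in place of $j_D$. For $D=M$, the cost is $(m+n)(k\ell)^{O(1)}$ at every order.

### 3.4 Convergence Analysis

An inverse-polynomial accuracy preserves the stationarity rate of NORT.

**Corollary 3.3.** Let $f$ be the square loss, let $\tau>1$, and suppose the proximal steps have rank at most $k$. There is an $\epsilon$, with $1/\epsilon$ polynomial in $T,n,G,f(0)$ and $1/(\tau-1)$, for which the first $T$ iterations of Algorithm 1 are admissible and

$$\min_{t\le T}\ \tfrac12\|\mathrm{PA}(Z_t)-V_t\|^2\le\frac{F_\tau(X_1)-\inf F_\tau+1}{(\tau-1)T}.$$

## 4. Lower Bounds

### 4.1 Main Result

In this section, $\kappa,\lambda_d,\gamma_1,p$ and $\tau>\rho>0$ are fixed, and constants may depend on them.

**Assumption 1.** There are $0<\sigma_-<\sigma_+$ such that, in every regularized mode, the scalar proximal step equals $0$ on $[0,\sigma_-]$ and is the identity on $[\sigma_+,\infty)$.

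This holds for the capped-$\ell_1$, SCAD and MCP penalties whenever all $\lambda_d>0$. Each of them has positive slope at zero and is eventually constant.

**Theorem 4.1.** Suppose Assumption 1 holds, $k\ge2$, and $1\le j\le\min(D-1,M-2)$. For all large $n$, there is a set $\Omega$ of size $O(n^{M-j-1})$ with the following property. For every $\epsilon\le n^{-80M}$, every $\epsilon$-accurate implementation has memory at least

$$c\,n^{M-j}\,\ell\quad\text{if }j>D/\sqrt2,\qquad\qquad c\,n^{M-j-1}\min(n,\ell)\,\ell\quad\text{otherwise},$$

where $c>0$ is a constant.

For $D=M$, let $e(M)$ be the infimum of all $a\ge1$ such that memory $\tilde O(m+n^a)$ is achievable for each fixed $k$.

**Corollary 4.2.** Under Assumption 1,

$$\Big\lfloor\big(1-\tfrac1{\sqrt2}\big)M\Big\rfloor\le e(M)\le\max\Big\{1,\ \min\Big(\big\lceil\tfrac M3\big\rceil-1,\ \big(1-\tfrac1{\sqrt2}\big)M+40\sqrt M\Big)\Big\}.$$

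In particular, $e(M)=1$ for $M\le6$ and $e(M)=2$ for $7\le M\le9$.

The upper bound combines Proposition 3.1 with Theorem 3.2. The lower bound is trivial for $M\le6$. For $M\ge7$, take $j=\lceil M/\sqrt2\rceil$ in Theorem 4.1, and note that $m=o(n^{M-j})$.

The case $j=1$ has two further consequences.

- For $M=3$, fixed $k\ge2$, $m=O(n)$ and $2^{-n}\le\epsilon\le n^{-240}$, the worst-case optimal memory is $\Theta(n\ell^2)$ bits.
- For any $M$ and $\epsilon\le2^{-n}$, one needs $\Omega(n^{M-1})$ words of $\ell$ bits. At this accuracy, the published format is optimal in $n$.

**Table 1.** Memory in words of $O(\ell)$ bits, for $D=M$ and fixed $k\ge2$. The lower bounds are under the hypotheses of Theorem 4.1.

| order | Yao et al. (2019; 2022) | Algorithm 1 | lower bound |
|---|---|---|---|
| $3$ | $O(m+n^2)$ | $O(m+n\ell)$ | $\Omega(n\min(n,\ell))$ |
| $4,5,6$ | $O(m+n^{M-1})$ | $\tilde O(m+n)$ | $\Omega(n\min(n,\ell))$ |
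| $7,8,9$ | $O(m+n^{M-1})$ | $\tilde O(m+n^2)$ | $\Omega(n^2)$ |
| $\ge10$ | $O(m+n^{M-1})$ | $\tilde O(m+n^{(1-1/\sqrt2)M+O(\sqrt M)})$ | $\Omega(n^{\lfloor(1-1/\sqrt2)M\rfloor})$ |

**Remark 4.1.** The hard losses are smooth and bounded below, but nonconvex and not separable over entries. No bound of this kind is possible for the square loss alone. There, a procedure with unlimited time could recompute every iterate from the observations.

### 4.2 Steering the Proximal Steps

The proof uses the gradients to write a message into the unobserved entries, one slice at a time. The cycle (4) keeps the earlier slices from fading.

Choose a constant integer $\nu\ge(4\sigma_+/\sigma_-)^2$. In each mode, call $\nu+2$ indices *special* and label them $\star,0,-1,\dots,-\nu$. The others are *ordinary* and are labeled $1,\dots,n'$. Let $\Omega$ consist of the positions with at least $j+1$ special indices. Then $|\Omega|=O(n^{M-j-1})$.

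Put $E=e_\star^{\otimes M}$. Its coefficient will act as a clock. For a nonempty $J\subseteq[D]$ with $|J|\le M-2$ and unit vectors $u_d$, define the *anchor*

$$H=\frac{2\sigma_+}{\sqrt\nu}\sum_{c=1}^\nu\ \bigotimes_{d\in J}u_d\ \otimes\bigotimes_{d\notin J}e_{-c},$$

with each factor placed in its own mode. We use three kinds of step, each with an anchor $H$ and an input $B$.

- **Off:** $J=\emptyset$ and $H=B=0$.
- **Hold:** $J=[j]$, every $u_d=e_0$, and $B=0$.
- **Write $(i,w)$:** $J=\{j+1\}$, $u_{j+1}=(e_0+e_i)/\sqrt2$, and $B=e_0^{\otimes(j+1)}\otimes w$. Here $i$ is ordinary, and $w$ is a tensor of order $M-j-1$ on ordinary indices.

Both $H$ and $B$ are supported on $\Omega$. On mode $d$, let $P_d=e_\star e_\star^\top+\mathbf 1_{d\in J}\,u_du_d^\top$. Put $\bar P=\frac1D\sum_{d\le D}P_d$.

**Lemma 4.3.** Let $\eta$ be small enough and $z\ge\eta^{-2}$. Let $Z=zE+H+W$, where $P_\Omega W=B$ and $\|W\|\le\eta$. Then the proximal steps at $Z$ have rank at most two, and

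$$\mathrm{PA}(Z)=zE+\tfrac{|J|}DH+\bar PW+O(\eta^2).$$

### 4.3 Storing a Message with Momentum

We will make every momentum test succeed. The schedule starts with $O(1)$ off steps, after which $\gamma_t=1$. It continues with $s\le n'$ stages. Stage $i$ consists of

1. the four steps hold, write $(i,w_i)$, hold, off;
2. $R$ *long cycles* (hold, hold, off);
3. $R_i$ *short cycles* (hold, off).

Let $T$ be the total number of steps and $q=j/D$. By Lemma 4.3, the unobserved entries will approximately follow

$$Y_{t+1}=P_{\Omega^c}\bar P_t(\hat Y_t+B_t),\qquad\theta_t=\gamma_t.\tag{6}$$

A *transition* is the map from $(Y_t,Y_{t-1})$ to a later pair when all inputs are zero.

**Lemma 4.4.** Started from zero, (6) gives

$$Y_T=\sum_{i\le s}\zeta_i\,e_0^{\otimes j}\otimes e_i\otimes w_i,$$

with coefficients $\zeta_i$ that do not depend on the message.

1. If $q>1/\sqrt2$, one can choose $R,R_i=O(1)$ so that all transitions have norm $O(1)$ and $|\zeta_i|\ge1/D$.
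2. For any $q$, the choice $R=R_i=0$ gives transitions of norm at most $3^T$ and $|\zeta_i|\ge q^{2s}/D$.

Appendix A.6 realizes this schedule with one smooth loss, and shows that the message survives the errors of the implementation.

## 5. Conclusion

We have determined how much of the $n^{M-1}$ storage of NORT is necessary in a first-order oracle model. At inverse-polynomial accuracy and bounded rank, nearly linear memory suffices through order six. From order seven, momentum forces a larger power of $n$, with exponent asymptotic to $(1-1/\sqrt2)M$. The first unresolved order is $M=10$, where $2\le e(10)\le3$. We have not tested Algorithm 1 numerically.

## References

- Bader, B. and Kolda, T. Efficient MATLAB computations with sparse and factored tensors. *SIAM J. Sci. Comput.*, 2007.
- Guglielmi, N. and Protasov, V. Exact computation of joint spectral characteristics of linear operators. *Found. Comput. Math.*, 2013.
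- Guo, X., Yao, Q., and Kwok, J. Efficient sparse low-rank tensor completion using the Frank-Wolfe algorithm. *AAAI*, 2017.
- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Li, Q., Zhou, Y., Liang, Y., and Varshney, P. Convergence analysis of proximal gradient with momentum for nonconvex optimization. *ICML*, 2017.
- Lu, C., Tang, J., Yan, S., and Lin, Z. Nonconvex nonsmooth low rank minimization via iteratively reweighted nuclear norm. *IEEE Trans. Image Process.*, 2016.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- Mazumder, R., Hastie, T., and Tibshirani, R. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
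- Nimishakavi, M., Jawanpuria, P., and Mishra, B. A dual framework for low-rank tensor completion. *NeurIPS*, 2018.
- Tomioka, R., Hayashi, K., and Kashima, H. Estimation of low-rank tensors via convex optimization. Preprint, 2010.
- Yao, Q., Kwok, J., and Han, B. Efficient nonconvex regularized tensor completion with structure-aware proximal iterations. *ICML*, 2019. arXiv:1807.08725.
- Yao, Q., Wang, Y., Han, B., and Kwok, J. Low-rank tensor learning with nonconvex overlapped nuclear norm regularization. *JMLR*, 2022. arXiv:2205.03059.
- Yu, Y., Zheng, X., Marchetti-Bowick, M., and Xing, E. Minimizing nonconvex non-separable functions. *AISTATS*, 2015.

## A. Proofs

### A.1 Proposition 3.1

Let $q=|K|/D$. The empty set is trivially stable, so assume $q>0$.

**Part (i).** Put $v_t=Y_t-Y_{t-1}$ and $\mathcal E_t=\|Y_t\|^2+\|v_t\|^2$. Expanding the squares gives

$$\mathcal E_t-\mathcal E_{t+1}=(1-\theta_t^2)\|v_t\|^2+\|Y_{t+1}-\theta_tv_t\|^2+\langle\hat Y_t,(2A_t-3A_t^2)\hat Y_t\rangle.\tag{7}$$

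All three terms are nonnegative, since $0\preceq A_t\preceq\frac23I$. Let $\delta^2=\mathcal E_1-\mathcal E_3$. We show that $\|Y_2\|,\|Y_3\|=O(\delta)$. This gives $\mathcal E_3\le C(\mathcal E_1-\mathcal E_3)$. Shifting time, the energy then contracts by $C/(C+1)$ every two steps.

If $q<2/3$, the last term of (7) is at least $(2/q-3)\|Y_{t+1}\|^2$, and we are done.

If $q=2/3$, then $|K|$ is even. Split $K$ into two halves, and let $Q_t,Q_t'$ be the averages of the shrinkers over them. Every $Q_t$ commutes with every $Q'_s$. We have $A_t=(Q_t+Q_t')/3$ and

$$2A_t-3A_t^2=\tfrac23(Q_t-Q_t^2)+\tfrac23(Q_t'-Q_t'^2)+\tfrac13(Q_t-Q_t')^2.$$

Write $\approx$ for equality up to an error of norm $O(\delta)$, and let $t\in\{1,2\}$. The first two terms of (7) give $v_t\approx\theta_tv_t\approx Y_{t+1}$. Hence

$$\hat Y_t\approx Y_t+Y_{t+1},\qquad Y_3\approx Y_2-Y_1.$$

For $Q\in\{Q_t,Q_t'\}$, the last term gives $Q^2\hat Y_t\approx Q\hat Y_t\approx\frac32Y_{t+1}$. Therefore $QY_{t+1}\approx Y_{t+1}$ and $QY_t\approx\frac12Y_{t+1}$. In particular,

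$$Q_1Y_2\approx Y_2,\qquad Q_1Y_3\approx\tfrac12Y_2,\qquad Q_2'Y_2\approx\tfrac12Y_3,\qquad Q_2'Y_3\approx Y_3.$$

Applying $Q_1Q_2'=Q_2'Q_1$ to $Y_2$ gives $Y_2\approx2Y_3$. Applying it to $Y_3$ gives $Y_3\approx2Y_2$. Thus $Y_2\approx Y_3\approx0$.

**Part (ii).** We may assume $q>2/3$. Let $r=1/\sqrt2$ and $\mu=\sqrt{q/r}\in[\frac12,1)$.

First consider the scalar recursion $y_{t+1}=a_t\hat y_t$ with $a_t\in[0,q]$. On the rescaled sequence $\mu^{-t}y_t$, one step is

$$(y,y')\mapsto(\alpha y-\beta y',\,y),\qquad\alpha=b\mu(1+\theta_t),\quad\beta=b\theta_t,\quad b=a_t/\mu^2\le r.$$

These coefficients satisfy

$$0\le\beta\le r,\qquad0\le\alpha r\le1,\qquad0\le\alpha-\beta\le\alpha-\beta r\le r(2-r)<1.$$

Let $\mathcal K$ be the convex hull of $\pm(0,1),\pm(r,0),\pm(1,r),\pm(1,1)$. The four listed points map to

$$(-\beta,0),\qquad(\alpha r,r),\qquad(\alpha-\beta r,1),\qquad(\alpha-\beta,1).$$

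These lie on the segments $[-r,r]\times\{0\}$, $[0,1]\times\{r\}$ and $[0,1]\times\{1\}$, which belong to $\mathcal K$. So $\mathcal K$ is invariant.

The set $\mathcal K$ contains the disc of radius $1/\sqrt3$ and lies in the disc of radius $\sqrt2$. Undoing the rescaling costs a factor of at most $1/\mu\le2$. Hence any $h$ scalar steps have norm at most $5\mu^h$. By simultaneous diagonalization, the same bound holds for commuting symmetric operators with spectra in $[0,q]$.

Now draw $d_1,\dots,d_h$ independently and uniformly from $K$, so that $A_t=\mathbb E[qS_{t,d_t}]$. A step of (3) on pairs is affine in $A_t$. The product of $h$ steps is therefore the expectation of the product with $qS_{t,d_t}$ in place of $A_t$.

Cut the sequence just before each $d_t$ that has already occurred. Within each piece the modes are distinct, so the operators commute. Given the past, a cut has probability at most $h/|K|$. The product thus has norm at most

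$$5\mu^h\big(1+4h/|K|\big)^h\le5\mu^he^{4h^2/|K|}.$$

Take $h=\lceil\sqrt D\rceil$. Then $4h^2/|K|\le24$. Also $\mu^2\le1-40\sqrt{2/D}$, so $\mu^h\le e^{-28}$. Every $h$ steps therefore contract by $5e^{-4}<1$. ∎

### A.2 Theorem 3.2

**Accuracy.** Fix $K\subseteq[D]$ and $d\in K$. As $J$ ranges over the subsets of $K$ containing $d$, the sets $J$ and $J\setminus\{d\}$ list each subset of $K$ once. So, apart from deletions, $\sum_{J\subseteq K}Y^J_t$ obeys (3). Taking $K=[D]$ shows that the parts in (5) sum to $\mathrm{PA}(Z_t)$.

On an admissible run, the iterates have norm at most $2/\epsilon$. Let $|J|<j_D$. By inclusion–exclusion, $Y^J$ is a signed sum of the solutions for the stable sets $K\subseteq J$. After $h$ iterations of the epoch, up to the first deletion, its norm is therefore $O(\mu^h/\epsilon)$. The parts removed in the second deletion are computed only from such parts, so they obey the same bound. An epoch length of $\lceil C\ell\rceil$ makes both errors at most $\epsilon/2$.

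**General format.** In each regularized mode, build an orthonormal basis for the span of the ranges of the shrinkers in the current epoch. Keep also the basis of the previous epoch. Together these form a matrix $Q_d$ with at most $r=O(k\ell)$ columns. For $d>D$, the matrix $Q_d$ is empty.

Store each part as a sparse core multiplied along each mode by the dictionary $\Psi_d=[I,\ Q_d]$. The *pattern* of a core entry is the partial position formed by those of its indices that point to $I$. Applying $S_{t,d}$ replaces the $d$th index by indices of the current basis, so it can only shorten patterns.

We maintain that each pattern either is a restriction of a position in $\Omega$, or has at most $M-j_D$ indices. Gradients and the updates (5) preserve this property.

At the end of an epoch, $N$ does not use the previous bases. A surviving $Y^J$ uses the current bases in all modes of $J$. When it is produced, we expand its other modes, at most $M-j_D$ in number, in the standard basis. This preserves the property and lets us discard the previous bases.

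There are $O(m+n^{M-j_D})$ patterns, each with at most $(r+1)^M$ entries. The bases take $O(nr)$ space. Each update costs this total size times $(k\ell)^{O(1)}$. An entry of $V_t$ needs $O((r+1)^M)$ core lookups.

For the power method, write $\Psi_d^\top\Psi_d=\mathsf L_d^\top\mathsf R_d$, where

$$\mathsf L_d=\begin{pmatrix}I&0\\Q_d^\top&0\\0&I\end{pmatrix},\qquad\mathsf R_d=\begin{pmatrix}I&0\\0&I\\Q_d^\top&Q_d^\top Q_d\end{pmatrix}.$$

Both matrices have at most $r+1$ nonzeros per column. Multiply the core of $Z_t$ by the $\mathsf L$'s, and separately by the $\mathsf R$'s, in all modes except $d$. The resulting cores $C^{\mathsf L},C^{\mathsf R}$ have at most $(r+1)^M$ times as many nonzeros, and

$$Z_{\langle d\rangle}Z_{\langle d\rangle}^\top=\Psi_d\,C^{\mathsf L}_{\langle d\rangle}\big(C^{\mathsf R}_{\langle d\rangle}\big)^\top\Psi_d^\top.$$

This proves the general bounds.

**Third order.** Here $D\in\{2,3\}$, and Proposition 3.1 gives $j_D=D$. Store each part as a sum of terms $u\otimes_dW$, one for each of the at most $k$ eigenvectors $u$ of each shrinker that produced it. The *slice* $W$ is a matrix on the other two modes $b,c$. We keep it in the form

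$$W=W_0+Q_bW_1^\top+W_2Q_c^\top,\tag{8}$$

where $W_0$ is supported on the projection of $\Omega$ onto these modes. The total space is $O(k(m+nr))$.

New slices come from contracting stored tensors with a vector. Contracting $u\otimes_dW$ along mode $d$ gives a multiple of $W$. Contracting it along another mode gives the outer product of $u\in\mathrm{range}(Q_d)$ with a vector. Contracting a gradient gives a matrix supported on the projection of $\Omega$. Hence (8) is preserved, and one contraction costs $O(k(m+nr))$.

The only surviving old part is $Y^{[D]}$. Its mode-$d$ slices are contractions of $\hat Y^{[D]}+\hat Y^{[D]\setminus\{d\}}$. For $b\in[D]\setminus\{d\}$, their mode-$b$ fibers lie in the span of the current basis. Expanding in that basis removes the previous bases, at cost $O(r(m+nr))$ per slice.

For a power-method product, $W'=Z_{\langle d\rangle}^\top x$ is a slice of the form (8). Compute $W'^\top Q_b$, $W'Q_c$ and the entries of $W'$ on the projection of $\Omega$, in $O(r(m+nr))$ time. Each of the $O(k)$ terms of $Z$ can then be contracted with $W'$ in $O(m+nr)$ time. Evaluating $P_\Omega V_t$ costs $O(kmr)$. An iteration therefore costs $O(kr(m+nr))$.

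**Word length.** In both formats, an iteration multiplies the Euclidean norm of the coefficients by $O(1)$, because each dictionary consists of at most three orthonormal families. It also adds a gradient step of norm $\|V_t-Z_t\|=O(1/\epsilon)$. The part $N$ starts each epoch at zero. The surviving old parts end it expanded in orthonormal bases, where their coefficients have the norm of the tensors themselves. All stored numbers are thus at most $2^{O(\ell)}/\epsilon=\epsilon^{-O(1)}$.

Round each newly stored number to a multiple of $\delta$. New basis vectors are orthogonalized against the stored ones before rounding, so the bases stay well conditioned. Rounding adds a perturbation of norm $\delta\epsilon^{-O(1)}$ to each part. The linear recursion (5) amplifies it by at most $2^{O(\ell)}$ before the final deletions and expansions. The analysis of the next epoch starts afresh from the stored iterates. Hence $\delta=\epsilon^{C'}$, for a large constant $C'$, keeps every error below $\epsilon$. ∎

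### A.3 Corollary 3.3

The function $h=\frac12\|\cdot\|^2-\bar e/\tau$ is an average of suprema of affine functions, and $\mathrm{PA}(Z)\in\partial h(Z)$. Since $\bar g=\tau h^*-\frac\tau2\|\cdot\|^2$, the point $\mathrm{PA}(Z)$ minimizes $\bar g+\frac\tau2\|\cdot-Z\|^2$.

Put $\Delta_t=\|\mathrm{PA}(Z_t)-V_t\|$. The descent lemma and the momentum test give

$$F_\tau(\mathrm{PA}(Z_t))+\tfrac{\tau-1}2\Delta_t^2\le F_\tau(V_t)\le F_\tau(X_t).$$

Let $F_1=f(0)+1$ and $\Lambda=G+\sqrt{2F_1}+1$. Suppose $F_\tau(X_t)\le F_1$. Since $\|\nabla f\|^2=2f\le2F_\tau$, an $\epsilon$-accurate step satisfies

$$F_\tau(X_{t+1})\le F_\tau(X_t)-\tfrac{\tau-1}2\Delta_t^2+\Lambda\epsilon.\tag{9}$$

It also satisfies $\|X_{t+1}-V_t\|\le c_0:=1+\sqrt{2F_1/(\tau-1)}$.

Take $1/\epsilon\ge\max(n,\ \Lambda T,\ c_0T^2+\Lambda)$, and argue by induction on $t\le T$. If the earlier steps were accurate, (9) gives $F_\tau(X_t)\le F_1$. Moreover, $\|X_{s+1}-X_s\|\le c_0s$ for $s<t$, so $\|Z_t\|\le c_0T^2+\Lambda$. Step $t$ is therefore admissible and accurate. Summing (9) proves the claim. ∎

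### A.4 Lemma 4.3

Fix $d\le D$, and identify tensors with their mode-$d$ unfoldings. The fiber through the support of $E$ lies in $\Omega$, because $M-1\ge j+1$. It misses the supports of $H$ and $B$. So $E$ shares no nonzero column with $H+W$, and

$$ZZ^\top=z^2e_\star e_\star^\top+O(1).\tag{10}$$

If $d\notin J$, then $H$ is zero or has $\nu$ singular values equal to $2\sigma_+/\sqrt\nu\le\sigma_-/2$. This uses that at least two modes lie outside $J$. By Weyl's inequality, $Z$ has one singular value above $\sigma_+$, and the rest are at most $\sigma_-$.

If $d\in J$, the fibers meeting the support of $H$ also lie in $\Omega$ and miss the support of $B$. Hence

$$ZZ^\top=z^2e_\star e_\star^\top+4\sigma_+^2u_du_d^\top+WW^\top.\tag{11}$$

Two singular values exceed $\sigma_+$, and the rest are at most $\eta$.

By Assumption 1, $S_d$ is in both cases the orthogonal projection onto the leading left singular vectors, and it has the same rank as $P_d$. Moreover, $\|(I-S_d)ZZ^\top\|$ is $O(1)$ in the first case and at most $\eta^2$ in the second.

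Applying (10) to $e_\star$ gives $\|(I-S_d)e_\star\|=O(z^{-2})$. For $d\in J$, applying (11) to $u_d$ gives $\|(I-S_d)u_d\|=O(\eta^2)$. For orthogonal projections of equal rank, $\|S_d-P_d\|=\|(I-S_d)P_d\|$, which is therefore $O(\eta^2)$. In Frobenius norm,

$$(S_d-P_d)Z=z(S_d-I)E+(S_d-P_d)(H+W)=O(z^{-1}+\eta^2)=O(\eta^2).$$

Finally, $P_dE=E$ and $P_dH=\mathbf 1_{d\in J}H$. Averaging over $d$ proves the lemma. ∎

### A.5 Lemma 4.4

Consider a position outside $\Omega$. Suppose it has $n_\star$ indices equal to $\star$ among the first $D$ modes, and $n_0$ indices equal to $0$ among the first $j$ modes. In hold and off steps, $\bar P$ is diagonal, with respective entries

$$a=(n_\star+n_0)/D,\qquad b=n_\star/D.$$

By the definition of $\Omega$, we have $0\le b\le a\le q$. Call the position a *storage position* if $n_0=j$. This happens exactly when $(a,b)=(q,0)$, and the other indices are then ordinary. No step changes the first $j$ indices, so storage positions evolve separately from the rest.

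**Storage positions.** A write $(i,w_i)$ acts diagonally on these positions. Its entry is $1/(2D)$ on the slice whose $(j+1)$st index is $i$, and $0$ elsewhere. Its input adds $w_i/(2D)$ to that slice. After the next hold and off steps, the input has become the pair $(0,qw_i/D)$.

Every off step leaves a pair of the form $(0,y)$. A short cycle multiplies $y$ by $-q$. By (4), a long cycle multiplies it by $-2q^2$. Stage $i$ thus multiplies every slice other than $i$ by $\pm\Gamma_i$, where

$$\Gamma_i=q^{2+R_i}(2q^2)^R.$$

This proves the formula for $Y_T$, with $|\zeta_i|=\Gamma_i\cdots\Gamma_s/(qD)$. One step has norm at most $3$ on pairs, so part 2 follows.

Now let $2q^2>1$, and take $R$ with $q^3(2q^2)^R\ge1$. Let $R_i$ be the least nonnegative integer for which $\Gamma_1\cdots\Gamma_i\le1$. Then $\Gamma_1\cdots\Gamma_i\in(q,1]$. Every product of consecutive $\Gamma$'s lies in $(q,1/q)$, and $R_i=O(R)$. In particular, $|\zeta_i|\ge1/D$.

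For fixed $R$, each stage has bounded length. A storage position sees only one exceptional stage, the one that writes to it. Transitions on storage positions therefore have norm $O(1)$.

**Other positions.** Let $T_a=\begin{pmatrix}2a&-a\\1&0\end{pmatrix}$. The short cycle $T_bT_a$ has characteristic polynomial

$$\pi(x)=x^2-(4ab-a-b)x+ab.$$

Here $\pi(-a)=4a^2b\ge0$, $\pi(a)=2a(a+b-2ab)\ge0$, and $ab\le a^2$. So its spectral radius is at most $a\le q$.

The long cycle $T_bT_a^2$ has determinant $a^2b\in[0,1]$ and trace $4ab(2a-1)-2a^2$. We claim that its spectral radius is below $2q^2$. Nonreal eigenvalues have modulus at most $1$. Real eigenvalues do not have opposite signs, so their moduli sum to the absolute trace.

- If $a<1/2$, the absolute trace is at most $6a^2-8a^3\le1/2$.
- If $a\ge1/2$, it is at most $2a^2$. When $b>0$, both eigenvalues are nonzero, so each has modulus below $2a^2$. When $b=0$, we have $a<q$.

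This proves the claim. There are finitely many pairs $(a,b)$, so some $\Lambda<2q^2$ exceeds all these spectral radii. On these positions, a full stage has norm

$$O\big((1+R_i)\,q^{R_i}\Lambda^R\big)=O\big(R\,(\Lambda/2q^2)^R\big).$$

This is at most $1$ for a large constant $R$. Part 1 follows. ∎

### A.6 Theorem 4.1

Put $\eta=\epsilon^{1/4}$, $\beta=\eta^{-2}$ and $\xi=\eta^{-1/20}\ge n^M$. If $q>1/\sqrt2$, use part 1 of Lemma 4.4 with $s=n'$. Otherwise use part 2 with $s=\min(n',\lfloor c_1\ell\rfloor)$, for a small constant $c_1$. For large $n$, both choices give

$$T\le\xi,\qquad\text{all transition norms}\le\xi,\qquad|\zeta_i|\ge1/\xi.$$

A *message* is a list $w_1,\dots,w_s$ whose entries are multiples of $\eta^{3/2}$ in $[0,\eta^{5/4}]$.

**The oracle.** Fix an implementation and a message. Let $x_t=\langle X_t,E\rangle$ and $v_t=\langle V_t,E\rangle$. Define

$$\psi(x)=-\tau\beta x+\tfrac\rho4\,(x-1/\epsilon)_+^2.$$

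In iteration $t$, the oracle reports $\theta_t=\gamma_t$ and the loss values $\psi(x_t),\psi(v_t)$. It reports the gradient $\tau(V_t-Z_t)$, where

$$Z_t=(v_t+\beta)E+H_t+W_t,\qquad W_t=P_{\Omega^c}V_t+B_t.$$

This gradient is supported on $\Omega$. We show by induction on $t$ that Lemma 4.3 applies, that the run is admissible, and that the answers so far come from NORT on a valid loss. The implementation must then be accurate at step $t$, which gives

$$X_{t+1}=(v_t+\beta)E+\tfrac{|J_t|}DH_t+\bar P_tW_t+O(\eta^2).\tag{12}$$

Assume that these statements hold at all earlier steps.

**Admissibility.** By (12), $P_{\Omega^c}X_t$ follows (6) with an error $O(\eta^2)$ per step. Each input has norm at most $\xi^{1/2}\eta^{5/4}$. Hence

$$\|W_t\|=O\big(\xi^2(\xi^{1/2}\eta^{5/4}+\eta^2)\big)=O(\eta^{9/8})\le\eta.$$

At the earlier steps, (12) also gives $x_{i+1}-v_i\in[\beta/2,2\beta]$. Consequently,

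$$0=x_1=v_1<x_2<v_2<\dots<x_t<v_t=O(\beta T^2),$$

and each strict gap is at least $\gamma_1\beta/2$. Thus Lemma 4.3 applies, and $\|Z_t\|=O(\beta\xi^2)\le1/\epsilon$. The same bound places all the $x_i,v_i$ in the region where $\psi$ is linear.

**A valid loss.** By (12), $X_i-x_iE=O(1)$. The gradients reported for $i\le t$ therefore have the form $-\tau\beta E+G_i$, with $G_i$ supported on $\Omega$ and $\|G_i\|=O(1)$.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. With $r=\gamma_1\beta/5$, define

$$f(X)=\psi(\langle X,E\rangle)+\sum_{i\le t}\langle G_i,X-V_i\rangle\,\chi\big(\|P_\Omega(X-V_i)\|^2/r^2\big).$$

The gaps in the clock make the supports of the summands disjoint. They also make every summand vanish at all the points $X_i,V_i$. So $f$ has the reported values and gradients.

The function $f$ is bounded below and depends only on $P_\Omega X$. Each summand has a Hessian of norm $O(1/r)\le\rho/2$, and $\psi'$ is $\rho/2$-Lipschitz. Thus $\nabla f$ is $\rho$-Lipschitz.

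The first momentum test holds with equality. For $2\le i\le t$,

$$F_\tau(X_i)-F_\tau(\bar X_i)\ge\tau\beta(v_i-x_i)-G\,\big(v_i-x_i+O(1)\big)>0,$$

since $G=O(\sqrt n)=o(\beta)$. All tests succeed, as reported. The implementation is deterministic, so it behaves identically on $f$. This completes the induction.

**Counting.** The tensor $P_{\Omega^c}X_T$ is within $O(\xi^2\eta^2)=O(\eta^{1.9})$ of the tensor $Y_T$ in Lemma 4.4. For different messages, those tensors are at least $\eta^{3/2}/\xi=\eta^{1.55}$ apart. Different messages therefore give different iterates $X_T$, and hence different states at the same iteration.

There are at least $\eta^{-\frac14s(n')^{M-j-1}}$ messages. Some state thus has at least

$$\tfrac1{16}\,s\,(n')^{M-j-1}\log_2(1/\epsilon)-1$$

bits. Substituting the two values of $s$ proves the theorem. ∎
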